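\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Sparse Orthogonal Eigenbases of the Discrete Fourier Transform
in a Positive Proportion of Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\nz}[1]{\|#1\|_0}
\newcommand{\proof}{\noindent\textsc{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Let $\eta(N)$ be the least value of $d+N/d$ over the divisors $d$ of
$N$. Bradley found an eigenbasis of the $N$-dimensional discrete
Fourier transform with at most $2\eta(N)$ non-zero entries per vector,
which is orthogonal when $N$ is a square. We construct orthogonal
eigenbases with $(3+o(1))\eta(N)$ non-zero entries per vector for a
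set of $N$ of positive lower density, and we prove that the constant
$3$ cannot be lowered on any such set. For every $N\equiv2\bmod4$ we
construct an orthogonal eigenbasis with at most $4\eta(N)$ non-zero
entries per vector.
\end{abstract}

\section{Introduction}

Index the coordinates of $\CC^N$ by $\ZZ_N$. The discrete Fourier
transform (DFT) is the unitary matrix $D$ with entries
\[D_{j,k}=e^{-2\pi ijk/N}/\sqrt N.\]
Its square is the reflection $j\mapsto-j$, so $\CC^N$ is the
orthogonal sum of four eigenspaces $\EE_\lambda$ with $\lambda^4=1$.
Their dimensions are classical (see McClellan and
Parks~\cite{mcclellan}):
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$\lambda$ & $1$ & $-1$ & $-i$ & $i$\\
\hline
$\dim\EE_\lambda$ & $\lfloor(N+4)/4\rfloor$ & $\lfloor(N+2)/4\rfloor$ &
$\lfloor(N+1)/4\rfloor$ & $\lfloor(N-1)/4\rfloor$\\
\hline
\end{tabular}
\end{center}
With eigenspaces this large, there is a great deal of freedom in
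choosing an orthogonal eigenbasis. How many of its entries can be made
to vanish?

Orthogonal eigenbases are often obtained from a matrix that commutes
with $D$, as in Gr\"unbaum~\cite{grunbaum} and Dickinson and
Steiglitz~\cite{dickinson}. Morton~\cite{morton} built eigenvectors
from Dirichlet characters. Fendler and Kaiblinger~\cite{fendler}
studied eigenvectors of small support for prime $N$. Kuznetsov and
Kwa\'snicki~\cite{kuznetsov} found the orthogonal eigenbasis supported
on the shortest intervals around $0$, whose lengths run from about
$N/2$ to $N$.

The closest work to ours is Bradley's~\cite{bradley}. Write
$N=\eta_1\eta_2$ with $\eta_1\le\eta_2$ as close together as possible,
and put $\eta(N)=\eta_1+\eta_2$. Call the number $\nz{v}$ of non-zero
entries of $v$ its \emph{sparsity}, and let the sparsity of a basis be
the largest sparsity of its vectors. Bradley showed that every
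eigenvector has sparsity at least $\eta(N)/2$, and he constructed an
eigenbasis of sparsity at most $2\eta(N)$. He proved that his basis is
orthogonal when $N$ is a square or $N=2,3,8$, and asked whether this
happens in other dimensions.

Here we study $\sigma(N)$, the least sparsity of an \emph{orthogonal}
eigenbasis of $D$ in $\CC^N$. As far as we know, no bound
$\sigma(N)=O(\eta(N))$ was previously available on a set of positive
density. We prove three things.
\begin{itemize}
\item If $N\equiv2\bmod4$, then $\sigma(N)\le4\eta(N)$
(Theorem~\ref{thm:four}).
\item Every arithmetic progression contains a set of positive lower
density along which $\sigma(N)/\eta(N)\to3$ (Theorem~\ref{thm:main}).
\item For each $\varepsilon>0$, the integers with
$\sigma(N)<(3-\varepsilon)\eta(N)$ have density zero (also
Theorem~\ref{thm:main}).
\end{itemize}
So orthogonality and near-optimal sparsity are compatible far beyond
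the squares. However, Bradley's constant $2$ survives only on a set of
density zero, whatever construction is used, and the best constant on
a set of positive lower density is exactly $3$. Our construction also
gives $\sigma(N)\le N^{3/4+\varepsilon}$ for infinitely many products
of two distinct primes of comparable size.

\section{Fourier Matrices}

A \emph{Fourier matrix} of size $n$ is a matrix $(\zeta^{jk}/\sqrt n)$,
where $\zeta$ is any primitive $n$-th root of unity. It is a row
permutation of the DFT, and its square is the reflection. If $N=mn$
with $m,n$ coprime, we identify $j\in\ZZ_N$ with
$(j\bmod m,\,j\bmod n)$. Then, as in Good's FFT~\cite{good},
\[D=U\otimes V\]
for Fourier matrices $U,V$ of sizes $m,n$. We picture a vector as an
$m\times n$ array, whose \emph{rows} are the residue classes modulo
$m$ and whose \emph{columns} are the residue classes modulo $n$.

We write $\delta_a$ for a standard basis vector. A vector is
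\emph{even} or \emph{odd} if the reflection multiplies it by $1$ or
$-1$, and a set $A$ is \emph{symmetric} if $A=-A$. The orthogonal
projection onto $\EE_\lambda$ is
\[F_\lambda=\frac14\sum_{j=0}^3\lambda^{-j}D^j.\]

We need two known uncertainty principles. The second is deduced just
as in~\cite[Corollary~1]{bradley}.

\begin{lemma}\label{lem:unc}
If $V$ is a Fourier matrix of size $n$ and $v\ne0$, then
\begin{align}
\nz{v}\cdot\nz{Vv}&\ge n,\label{eq:prod}\\
\nz{v}+\nz{Vv}&\ge\eta(n).\label{eq:sum}
\end{align}
\end{lemma}

\proof Inequality~\eqref{eq:prod} is due to Donoho and
Stark~\cite{donoho}. Write $n=n_1n_2$ with $n_1\le n_2$ and
$n_1+n_2=\eta(n)$, and put $k=\nz{v}$. If $k\le n_1$ or $k\ge n_2$, then
$k+n/k\ge n_1+n_2$, so \eqref{eq:sum} follows from~\eqref{eq:prod}.
Otherwise $k$ lies between the consecutive divisors $n_1<n_2$.
Meshulam's extension~\cite{meshulam} of Tao's inequality~\cite{tao}
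says that in this situation
$\nz{Vv}\ge\frac{n}{n_1n_2}(n_1+n_2-k)$, which is~\eqref{eq:sum}.\eop

\section{Pairing a Subspace with Its Transform}

An orthonormal basis usually stops being orthogonal when we project it
onto the eigenspaces. The problem disappears if we only project a
subspace that is orthogonal to its own transform.

\begin{lemma}\label{lem:pair}
Suppose that $W\perp DW$, and that $W$ has an orthonormal basis in
which every vector $f$ is even or odd. For each such $f$, and each of
the two $\lambda$ with $D^2f=\lambda^2f$, form the vector
\[(f+\lambda^{-1}Df)/\sqrt2.\]
It lies in $\EE_\lambda$, and these vectors make up an orthonormal
basis of $W\oplus DW$.
\end{lemma}

\proof We have $D(f+\lambda^{-1}Df)=Df+\lambda f$, which gives the
eigenvalue. The vectors $f$ and $Df$ together are an orthonormal basis
of $W\oplus DW$, and we have applied a $2\times2$ unitary matrix to
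each pair $f,Df$.\eop

For $W\oplus DW$ to be all of $\CC^N$, we need
$\dim\EE_\lambda=\dim\EE_{-\lambda}$ for every $\lambda$. By the table,
this holds exactly when $N\equiv2\bmod4$. In that case there is a
sparse choice of $W$.

\begin{theorem}\label{thm:four}
If $N\equiv2\bmod4$, then $\sigma(N)\le4\eta(N/2)\le4\eta(N)$.
\end{theorem}

\proof Write $N=2n$ and $D=U\otimes V$, and note that
\[U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}
\quad\mbox{and}\quad
u=\frac1{\sqrt2}\begin{pmatrix}1\\i\end{pmatrix}
\quad\mbox{satisfy}\quad\langle u,Uu\rangle=0.\]
Thus $W=u\otimes\CC^n$ is orthogonal to $DW$, and $W\oplus DW=\CC^N$.

Write $n=n_1n_2$ with $n_1+n_2=\eta(n)$, and let $\zeta$ be the root
of unity defining $V$. We use the modulated delta trains
of~\cite{bradley}. For $0\le a<n_1$ and $0\le b<n_2$, the train
$g(a,b)\in\CC^n$ has $j$-th entry $\zeta^{-bj}/\sqrt{n_2}$ if
$j\equiv a\bmod n_1$, and $0$ otherwise. The trains are an orthonormal
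basis, and $Vg(a,b)$ is supported on the class $b\bmod n_2$.

The reflection $R=V^2$ permutes the lines spanned by the trains. If it
fixes the line of $g$, then $g$ is even or odd. If it exchanges the
lines of two trains $g,g'$, we replace them by $(g\pm Rg)/\sqrt2$. We
obtain an orthonormal basis of even or odd vectors $y$ with
$\nz{y}\le2n_2$ and $\nz{Vy}\le2n_1$. Applying Lemma~\ref{lem:pair} to
the vectors $u\otimes y$ gives $\sigma(N)\le4(n_1+n_2)$. Finally,
halving the even one of $\eta_1,\eta_2$ shows that
$\eta(N/2)\le\eta(N)$.\eop

\section{A Basis from Multiplicative Characters}

In other dimensions, pairing must leave something over. We will use
multiplicative characters to make the leftover space small, and then
repair it with a variant of Naimark's dilation of a tight frame to an
orthonormal basis (see~\cite{han}). The extra dimensions that a
dilation needs are borrowed from eigenvectors that we have already
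built.

\begin{lemma}\label{lem:absorb}
Let $Z$ be a $D$-invariant subspace with orthonormal basis
$y_1,\dots,y_k$. Let $K\subseteq\EE_\lambda$ be a $k$-dimensional
subspace orthogonal to $Z$. Then $(Z\cap\EE_\lambda)\oplus K$ has an
orthonormal basis in which every vector lies either in $K$ or in
$F_\lambda y_j+K$ for some $j$.
\end{lemma}

\proof Since $F_\lambda$ is a polynomial in $D$, the space $Z$ is the
orthogonal sum of $Z'=F_\lambda Z=Z\cap\EE_\lambda$ and
$Z''=(I-F_\lambda)Z$. Choose a unitary map $J:Z\to K$, and put
\[\Phi y=F_\lambda y+J(y-F_\lambda y).\]
The map $\Phi$ is the identity on $Z'$ and agrees with $J$ on $Z''$.
It is therefore unitary from $Z$ onto $Z'\oplus JZ''$, and the vectors
$\Phi y_j$ are an orthonormal basis of that space. Complete them with
any orthonormal basis of $JZ'\subseteq K$.\eop

If all of $K$ is supported on one small set, the repair costs little.
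We now set up a supply of such spaces $K$.

For a unit $t$ modulo $N$, define $T_t\delta_j=\delta_{tj}$. Then
$T_tD=DT_{t^{-1}}$ and $D^2=T_{-1}$. Let $N=mn$ with $m,n$ coprime, so
that $D=U\otimes V$. The vectors
\[e(a,b)=\delta_a\otimes V^{-1}\delta_b\qquad(a\in\ZZ_m,\ b\in\ZZ_n)\]
are an orthonormal basis of delta trains, and
$T_te(a,b)=e(ta,t^{-1}b)$. The vector $e(a,b)$ occupies row $a$, while
$De(a,b)$ occupies column $b$. So if $A,B$ are symmetric and $f$ is a
combination of the $e(a,b)$ with $(a,b)\in A\times B$, then every
$D^jf$ is supported on the union $S(A,B)$ of the rows in $A$ and the
columns in $B$. Note that
\begin{equation}\label{eq:cross}
|S(A,B)|\le|A|\,n+|B|\,m.
\end{equation}

Choose subgroups $H_1\subseteq\ZZ_m^\times$ and
$H_2\subseteq\ZZ_n^\times$, each containing $-1$, and let
$H=H_1\times H_2\subseteq\ZZ_N^\times$. An orbit of $H$ on the pairs
$(a,b)$ is the product of an $H_1$-orbit and an $H_2$-orbit, both of
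which are symmetric. Pick a point $(a,b)$ in each orbit. For each
character $\chi$ of $H$ that is trivial on the stabilizer of $(a,b)$,
normalize the vector
\[\sum_{t\in H}\overline{\chi(t)}\,T_te(a,b).\]
We call the results \emph{character vectors}. They form an orthonormal
basis of $\CC^N$, and those with a given character $\chi$ span
\[L_\chi=\{f:T_tf=\chi(t)f\mbox{ for all }t\in H\}.\]
Vectors in $L_\chi$ have parity $\chi(-1)$, and
$DL_\chi=L_{\overline\chi}$. (This exchange of $\chi$ and
$\overline\chi$ is also behind Morton's eigenvectors~\cite{morton}.)

\begin{lemma}\label{lem:general}
Let $k$ be the number of character vectors whose character is real.
Let $A_0$ be a union of $H_1$-orbits and $B_0$ a union of
$H_2$-orbits. Suppose that, for each parity, the orbits in
$A_0\times B_0$ supply at least $2k$ character vectors of that parity
whose character is not real. Then
\[\sigma(N)\le(|A_0|+|H_1|)\,n+(|B_0|+|H_2|)\,m.\]
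\end{lemma}

\proof Select one character from each conjugate pair of non-real
characters. Let $W$ be the sum of the $L_\chi$ over the selected
characters, and let $Z$ be the sum over the real characters. Then
$\CC^N=W\oplus DW\oplus Z$ is an orthogonal decomposition, $Z$ is
$D$-invariant, and $\dim Z=k$. Apply Lemma~\ref{lem:pair} to the
character vectors in $W$. This gives an orthonormal eigenbasis of
$W\oplus DW$, each vector of which is supported on $S(A,B)$ for a
single orbit $A\times B$.

Fix $\lambda$. The characters $\chi$ and $\overline\chi$ have the same
parity and occur on the same orbits. Hence at least $k$ of the
eigenvectors just built have eigenvalue $\lambda$ and come from orbits
in $A_0\times B_0$. Let $K$ be the span of $k$ of them, so that $K$ is
supported on $S(A_0,B_0)$. Replace these $k$ vectors by the basis of
$(Z\cap\EE_\lambda)\oplus K$ from Lemma~\ref{lem:absorb}, taking the
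$y_j$ to be the character vectors in $Z$.

We now have an orthonormal basis of $\EE_\lambda$. Each of its vectors
is supported on $S(A,B)\cup S(A_0,B_0)$ for a single orbit
$A\times B$. Since $|A|\le|H_1|$ and $|B|\le|H_2|$, the bound follows
from~\eqref{eq:cross}.\eop

The constant $3$ arises when each vector uses two rows $\pm a$ of its
own, and all the repairs are made in row $0$ and a few columns.

\begin{theorem}\label{thm:three}
Let $p$ be a prime not dividing $m$, and let $r$ be an even divisor of
$p-1$. Then
\[\sigma(mp)\le3p+2mr+\frac{24m^2p}{r}.\]
\end{theorem}

\proof If $r<24m$, the right side exceeds $mp$, so assume $r\ge24m$.
Take $n=p$ and $H_1=\{\pm1\}$, and let $H_2$ have order $r$. Every
character of $H_1$ is real, and $H_2$ has exactly two real characters.
The $H_2$-orbits are $\{0\}$ and the $(p-1)/r$ cosets of $H_2$.
Therefore
\[k=m\left(1+\frac{2(p-1)}r\right)\le\frac{3m(p-1)}r.\]

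Let $A_0=\{0\}$, and let $B_0$ be a smallest union of cosets with
$|B_0|\ge24m(p-1)/r$. Such a union exists because $r\ge24m$, and
$|B_0|\le24mp/r+r$. For each coset $B$, the orbit $\{0\}\times B$
supplies $r/2$ character vectors of each parity, and at least
$r/2-2\ge r/4$ of these have a non-real character. In total we get at
least $|B_0|/4\ge2k$ such vectors of each parity.
Lemma~\ref{lem:general} now gives
$\sigma(mp)\le3p+(24mp/r+2r)m$.\eop

\section{The Shape of a Sparse Eigenvector}

We turn to the lower bound. Our first goal is to show that, when $N$
factors suitably, an eigenvector that beats the constant $3$ is
generated by just two rows.

\begin{lemma}\label{lem:shape}
Let $N=d_1d_2M$, where $d_1,d_2,M$ are pairwise coprime and
$d_1,d_2\ge36$. Put $d=d_1d_2$. If $v\in\EE_\lambda$ and
\[\nz{v}\le(3-900/d)\,\eta(M),\]
then $v=f+\lambda^{-1}Df$, where $D^2f=\lambda^2f$ and $f$ is
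supported on at most two residue classes modulo $d$.
\end{lemma}

\proof Write $D=U_1\otimes U_2\otimes V$, and put $h=\eta(M)$. For
$j=1,2$, let $A_j$ be the set of residue classes modulo $d_j$ that
contain at least $h/2$ points of the support of $v$. Since
$\nz{v}<3h$, we have $|A_j|\le5$. Since $v$ is even or odd, $A_j$ is
symmetric. Let $X_j\subseteq\CC^{d_j}$ be the space of vectors
supported on $A_j$, and let
\[Y_j=U_jX_j=U_j^{-1}X_j.\]
As $d_j>25$, Inequality~\eqref{eq:prod} shows that $X_j\cap Y_j=0$.

Consider the partial transform $w=(I\otimes U_2\otimes I)v$. It
satisfies
\[(I\otimes I\otimes V)w=\lambda\,(U_1^{-1}\otimes I\otimes I)v.\]
Fix $a\notin A_1$ and $b\notin A_2$, and let
$\phi=w(a,b,\cdot)\in\CC^M$. Then $\phi$ is a combination of the
slices $v(a,b',\cdot)$, so $\nz{\phi}<h/2$. By the last display,
$V\phi$ is a combination of the slices $v(a',b,\cdot)$, so
$\nz{V\phi}<h/2$. Inequality~\eqref{eq:sum} forces $\phi=0$. Undoing
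the partial transform gives the first of the following statements, and
exchanging $d_1$ with $d_2$ gives the second:
\begin{align*}
v&\in(X_1\otimes\CC^{d_2}+\CC^{d_1}\otimes Y_2)\otimes\CC^M,\\
v&\in(Y_1\otimes\CC^{d_2}+\CC^{d_1}\otimes X_2)\otimes\CC^M.
\end{align*}
Split each $\CC^{d_j}$ into $X_j$, $Y_j$ and a complement. This splits
$\CC^{d_1}\otimes\CC^{d_2}$ into nine summands. The only ones allowed
by both statements are $X=X_1\otimes X_2$ and $Y=Y_1\otimes Y_2$. So
there is a unique decomposition
\[v=f+g,\qquad f\in X\otimes\CC^M,\quad g\in Y\otimes\CC^M.\]
Since $D$ exchanges these two spaces, we have $Df=\lambda g$ and
$Dg=\lambda f$. Hence $v=f+\lambda^{-1}Df$ and $D^2f=\lambda^2f$.

It remains to count the rows of $f$, viewed as a $d\times M$ array. So
far we know that at most $25$ are non-zero. Let $c$ be the number of
non-zero columns of $g$. Each of them lies in $Y=(U_1\otimes U_2)X$,
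so by~\eqref{eq:prod} it has at least $d/25$ non-zero entries. At most
$25$ of these are cancelled by $f$, and $d/25-25\ge d/50$ because
$d\ge1296$. Therefore
\[c\le50\nz{v}/d<150h/d.\]
The array
$(I\otimes I\otimes V)f=\lambda(U_1^{-1}\otimes U_2^{-1}\otimes I)g$
has the same $c$ non-zero columns as $g$. By~\eqref{eq:sum}, each
non-zero row of $f$ has at least $h-c$ non-zero entries, and at most
$c$ of them are cancelled by $g$. Three such rows would give
$\nz{v}\ge3(h-2c)>(3-900/d)h$, contrary to our assumption.\eop

\section{The Cost of Orthogonality}

Divide $\ZZ_d$ into \emph{cells}: the ordinary cells $\{a,-a\}$ with
$2a\ne0$, and one special cell $\{a:2a=0\}$. A symmetric set with at
most two elements lies in a single cell. For $d\mid N$, call an
eigenbasis \emph{local modulo $d$} if each of its vectors, with
eigenvalue $\lambda$, can be written as
\[v=f+\lambda^{-1}Df,\qquad D^2f=\lambda^2f,\]
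with $f$ supported on the residue classes of one cell. We fix such an
$f$ for each $v$, and say that $v$ belongs to that cell.

On the space where $D^2=\lambda^2$, the operator $G=\lambda^{-1}D$ is
a unitary involution, hence self-adjoint. If $v,v'\in\EE_\lambda$
belong to different cells, then $\langle f,f'\rangle=0$, and so
\begin{equation}\label{eq:flip}
\langle f\pm Gf,\,f'\pm Gf'\rangle=\pm2\langle Gf,f'\rangle.
\end{equation}
We will use this identity to show that a local basis cannot be
orthogonal. There are two cases, according to whether the eigenspace
dimensions are balanced.

\begin{lemma}\label{lem:trace}
Let $N=dM$ with $d>4$ and $d,M$ coprime. If $N\not\equiv2\bmod4$, then
no orthogonal eigenbasis is local modulo $d$.
\end{lemma}

\proof Suppose we had such a basis. Fix $\lambda$, and to each basis
vector $v=f+Gf\in\EE_\lambda$ associate $v^-=f-Gf\in\EE_{-\lambda}$.
By~\eqref{eq:flip}, vectors $v^-$ from different cells are orthogonal.

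Within one cell they are linearly independent. Indeed, suppose that
$\sum c_jv_j^-=0$, and put $f=\sum c_jf_j$, so that $Df=\lambda f$.
Writing $D=U\otimes V$, we see that both $f$ and
$(U\otimes I)f=\lambda(I\otimes V^{-1})f$ have at most two non-zero
rows. Since $d>4$, Inequality~\eqref{eq:prod} shows that every column
of $f$ vanishes. Thus $\sum c_jv_j=f+Gf=0$, and all the $c_j$ are
zero.

It follows that $\dim\EE_{-\lambda}\ge\dim\EE_\lambda$ for all four
values of $\lambda$. By the table of dimensions, this forces
$N\equiv2\bmod4$.\eop

\begin{lemma}\label{lem:parity}
Let $N=2\ell n$, where $\ell\ge7$ is prime and $n$ is coprime to
$2\ell$. Then no orthogonal eigenbasis is local modulo $2\ell$.
\end{lemma}

\proof Suppose we had such a basis. We will show that it has too few
vectors in $\EE_1$. Write $D=U\otimes V$, where $U$ has size $2\ell$
and is defined by the root of unity $\zeta$, and put $R=V^2$. Among
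the basis vectors in $\EE_1$, let $k_a$ belong to the cell $\{\pm a\}$,
for $1\le a\le\ell-1$, and let $k_*$ belong to the special cell
$\{0,\ell\}$. The vectors $f$ are even. They are linearly independent,
because the vectors $f+Df$ are. By~\eqref{eq:flip}, we have
$Df\perp f'$ whenever $f$ and $f'$ come from different cells.

In the cell $\{\pm a\}$, each $f$ has the form
$\delta_a\otimes\phi+\delta_{-a}\otimes R\phi$. The vectors $\phi$
span a space $W_a\subseteq\CC^n$ of dimension $k_a$. Let $O_a$ be the
subspace of odd vectors in $W_a$. Row $b$ of $Df$ is
\begin{equation}\label{eq:row}
(2\ell)^{-1/2}(\zeta^{ab}I+\zeta^{-ab}R)V\phi.
\end{equation}

First we compare two ordinary cells, with $a\ne b$. Rows $b$ and $-b$
contribute equally to an inner product of even vectors, so
\[(\zeta^{ab}I+\zeta^{-ab}R)VW_a\perp W_b.\]
The operator applied to $W_a$ is invertible, because $\ell\nmid ab$
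implies $\zeta^{4ab}\ne1$. It also preserves the space of odd vectors,
which has dimension $(n-1)/2$. Hence
\begin{equation}\label{eq:dims}
k_a+k_b\le n\qquad\mbox{and}\qquad\dim O_a+\dim O_b\le\frac{n-1}2.
\end{equation}
In particular, $\dim O_a\le(n-1)/4$ for all $a$ with at most one
exception. Choose an even index $a_0$ and an odd index $a_1$ that are
not exceptional.

Next we bring in the special cell. The even vectors supported on rows
$0$ and $\ell$ form a space of dimension $n+1$. By~\eqref{eq:row}, the
restriction of $Df$ to these two rows is
\[(2\ell)^{-1/2}\,(\delta_0+(-1)^a\delta_\ell)\otimes V(I+R)\phi.\]
As $\phi$ runs over $W_a$, these restrictions fill a subspace of
dimension $k_a-\dim O_a$. The subspaces for $a_0$ and $a_1$ are
orthogonal to each other, and to the $k_*$ vectors $f'$ of the special
cell. Therefore
\[k_*+k_{a_0}+k_{a_1}\le n+1+\frac{n-1}2.\]

There remain $\ell-3$ numbers $k_a$. By~\eqref{eq:dims}, the two
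largest add up to at most $n$. Since $n$ is odd, each of the others is
at most $(n-1)/2$. Adding everything, we get
\[\dim\EE_1\le2n+1+(\ell-4)\frac{n-1}2=\frac{\ell n-\ell+6}2.\]
But $\dim\EE_1=(\ell n+1)/2$, which is larger when $\ell\ge7$.\eop

Together with Lemma~\ref{lem:shape}, these two obstructions give an
explicit lower bound.

\begin{theorem}\label{thm:lower}
Suppose that two distinct primes $\ell,\ell'\ge37$ each divide $N$
exactly once, and that $\eta_2>2\ell\ell'\eta_1$. Then
\[\sigma(N)\ge\left(3-\frac{902}{\ell\ell'}\right)\eta(N).\]
\end{theorem}

\proof Let $d_1=2\ell$ if $N\equiv2\bmod4$, and $d_1=\ell$ otherwise.
Let $d_2=\ell'$, $d=d_1d_2$ and $M=N/d$. Then $d_1,d_2,M$ are pairwise
coprime.

We claim that $\eta(M)>\eta_2$. Otherwise $M$ would be a product of
two factors smaller than $\eta_2$. These factors divide $N$, so both
would be at most $\eta_1$. This would give
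$N\le d\eta_1^2<\eta_1\eta_2=N$, which is impossible.

By Lemma~\ref{lem:shape}, an eigenbasis of sparsity at most
$(3-900/(\ell\ell'))\eta_2$ is therefore local modulo $d$, and also
modulo $d_1$. By Lemma~\ref{lem:trace} or Lemma~\ref{lem:parity}, it
is not orthogonal. The theorem follows, since
$\eta_2\ge(1-1/(2\ell\ell'))\,\eta(N)$.\eop

\section{The Best Constant}

To finish, we count the integers to which Theorems~\ref{thm:three}
and~\ref{thm:lower} apply. We use two facts from number theory. The
first is Erd\H{o}s's multiplication table theorem: only $o(x)$
integers are products of two positive integers not exceeding $\sqrt x$
(see~\cite[Corollary~3]{ford}). The second is the standard sieve
bound~\cite[Theorem~3.12]{halberstam}
\begin{equation}\label{eq:sieve}
\#\{q\le z:\ q\mbox{ and }kq+1\mbox{ are prime}\}
=O\!\left(\frac{k}{\varphi(k)}\,\frac{z}{\log^2z}\right),
\end{equation}
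which holds uniformly for $k\ge1$ and $z\ge2$.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, the set of $N$ with
$\sigma(N)<(3-\varepsilon)\eta(N)$ has density zero.
\item[(b)] Every arithmetic progression $a\bmod Q$ contains a set of
positive lower density along which $\sigma(N)/\eta(N)\to3$.
\end{enumerate}
\end{theorem}

\proof (a) Choose $L\ge37$ with $902/L^2<\varepsilon$, and let $L'>L$.
If $N\le x$ and $\eta_2\le2L'^2\eta_1$, then both $\eta_1$ and
$\eta_2$ are at most $\sqrt{2L'^2x}$. By the multiplication table
theorem, such $N$ have density zero. Among the other $N$,
Theorem~\ref{thm:lower} gives $\sigma(N)\ge(3-\varepsilon)\eta(N)$
unless fewer than two primes in $(L,L']$ divide $N$ exactly once.

The conditions ``$\ell$ divides $N$ exactly once'' are independent,
with densities $1/\ell-1/\ell^2$, and the sum of these densities
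diverges. So the density of the remaining exceptions tends to zero as
$L'\to\infty$.

(b) Fix $0<\theta\le1/20$, let $x$ be large, and put $y=x^{3\theta}$.
Consider the integers
\begin{equation}\label{eq:family}
N=mp\le x\qquad\mbox{with $m\le x^\theta$ and $p>\sqrt x$ prime.}
\end{equation}
Distinct pairs $(m,p)$ give distinct $N$, and $\eta(N)=m+p$. Call $N$
\emph{good} if $p-1$ has a divisor in $[y,(p-1)/y]$. Doubling this
divisor if it is odd, we get an even divisor $r$ of $p-1$ with
$y\le r\le2p/y$. For good $N$, Theorem~\ref{thm:three} then gives
\begin{equation}\label{eq:good}
\sigma(N)\le(3+4x^{-2\theta}+24x^{-\theta})\,p
\le(3+28N^{-\theta})\,\eta(N).
\end{equation}

Suppose that $N$ is not good. If all prime factors of $p-1$ were less
than $y$, then multiplying them in one at a time would produce a
divisor in $[y,y^2]$. This would make $N$ good, since $y^3\le p-1$. So
$p-1$ has a prime factor $q\ge y$, and we must have $q>(p-1)/y$. In
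other words, $p=kq+1$ with $k<y$. We apply~\eqref{eq:sieve} with
$z=x/(mk)\ge\sqrt x$. The number of integers in~\eqref{eq:family} that
are not good is
\[O\Bigl(\sum_{m\le x^\theta}\ \sum_{k<y}
\frac{x}{m\,\varphi(k)\log^2x}\Bigr)=O(\theta^2x),\]
where the implied constant is absolute once $x$ is large in terms of
$\theta$.

On the other hand, count the integers in~\eqref{eq:family} with
$m\equiv a$ and $p\equiv1$ modulo $Q$. By the prime number theorem for
arithmetic progressions, there are at least
\[(1+o(1))\sum_{\substack{m\le x^\theta\\m\equiv a\bmod Q}}
\frac{x}{m\,\varphi(Q)\log x}
=\left(\frac{\theta}{Q\varphi(Q)}+o(1)\right)x\]
of them. If $\theta$ is small enough in terms of $Q$, at least half of
these are good. So the integers $N\equiv a\bmod Q$ with
$\sigma(N)\le(3+28N^{-\theta})\eta(N)$ have positive lower density.

Finally, letting $\varepsilon\to0$ slowly in part (a) gives a set of
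density one along which $\liminf\sigma(N)/\eta(N)\ge3$. The
intersection of the two sets has the required property.\eop

Since Bradley's basis has sparsity at most $2\eta(N)$, part (a) also
gives a partial answer to his question.

\begin{corollary}
The dimensions $N$ in which the basis of~\cite{bradley} can be chosen
orthogonal have density zero.
\end{corollary}

Can the constant $4$ in Theorem~\ref{thm:four} be lowered? Part (a)
shows that a constant valid for all $N\equiv2\bmod4$ is at least $3$.
We do not know where between $3$ and $4$ the best one lies.

\section{A Note on Products of Two Primes}

The dimensions used in Theorem~\ref{thm:main}(b) have one very large
prime factor. At the other extreme, suppose that $N$ is a product of
two primes of similar size. Here our construction does not reach
$O(\eta(N))=O(\sqrt N)$, but it can save a power of $N$ over the
trivial bound.

\begin{theorem}\label{thm:pq}
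Let $N=pq$ for distinct odd primes $p,q$. If $r$ and $s$ are even
divisors of $p-1$ and $q-1$ respectively, then
\[\sigma(N)\le2rq+2sp+\frac{18N}{\sqrt{rs}}.\]
In particular, for every $\varepsilon>0$ there are infinitely many
pairs of primes $p<q<2p$ with $\sigma(pq)\le(pq)^{3/4+\varepsilon}$.
\end{theorem}

\proof Put $\tau=9/\sqrt{rs}$. We may assume $\tau<1$, since otherwise
the bound exceeds $N$. Use Lemma~\ref{lem:general} with $m=p$, $n=q$,
$|H_1|=r$ and $|H_2|=s$. Counting as in Theorem~\ref{thm:three}, we
have $k\le9(p-1)(q-1)/(rs)$. Let $A_0$ and $B_0$ be smallest unions of
cosets with $|A_0|\ge\tau(p-1)$ and $|B_0|\ge\tau(q-1)$.

Each orbit in $A_0\times B_0$ supplies all $rs$ characters of $H$, and
at least $rs/2-4\ge rs/4$ of each parity are not real. The total for
each parity is at least $|A_0||B_0|/4\ge2k$. Hence
$\sigma(N)\le(\tau p+2r)q+(\tau q+2s)p$, which is the stated bound.

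For the last assertion, take $\varepsilon<1/2$. By a theorem of
Ford~\cite[Theorem~7]{ford}, for large $x$ a positive proportion of
the primes $p\le x$ are such that $p-1$ has a divisor in
$(x^{1/2-\varepsilon},x^{1/2}]$. Two of them therefore satisfy
$cx\le p<q<2p$, where $c>0$ depends only on $\varepsilon$. After
doubling the divisors if they are odd, we get
$\sigma(pq)=O(x^{3/2+\varepsilon})$. This is at most
$(pq)^{3/4+\varepsilon}$ for large $x$.\eop

\end{document}
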